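\RequirePackage[T1]{fontenc}
\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dist}{dist}

\title{Ranker Comparisons from Item Counts:\\ Sharp Bounds in Linear Size and the Optimal Cost of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluator who cannot link purchases to users can still bound the difference between two recommenders from item counts. Xu, Wang, and Zhou showed that a linear program with one variable per user--item pair gives the sharp bounds when the counts lie in a box. We extend their theorem to boxes with nested error budgets and obtain the sharp bounds from a network whose size is linear in the input. The larger class of regions makes the private version of the method optimal. For $n$ users and $m$ items, the previous guarantee was that $\epsilon$-differential privacy moves each endpoint by at most $4m\ln(m/\alpha)/(\epsilon n)$ at confidence $1-\alpha$, provided that purchase histories exclude nothing. We achieve $(1+o(1))\,m/(n\sinh(\epsilon/2))$ for short histories and slates, and prove that no $\epsilon$-private mechanism has a smaller leading constant, for every fixed $\epsilon$ as $m$ and $n/m$ grow. For histories of any length $h$, with $\epsilon\le1$ and $\ln n\le\sqrt m$, the optimal cost of one release that serves all rankers and linkage patterns is $\Theta(\min\{1,(m+h^2)/(\epsilon n)\})$. Histories therefore begin to matter when their length reaches the square root of the catalog size.
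\end{abstract}

\section{Introduction}

Suppose an evaluator has to choose between two recommenders. It knows the list, or slate, that each would show to each user, but for part of the cohort it learns only how often each item was bought. It also knows that the held-out purchase of a user is not in that user's history. These facts confine the performance difference to an interval, and the evaluator would like that interval to be as short as the information allows.

Xu, Wang, and Zhou~\cite{xu2026} identified this interval. Their Theorem~1 states that, given a lower and an upper bound on each count, the endpoints are the optima of a transportation problem and are attained by actual assignments. The problem has up to one variable for each unlinked user and item. Their smaller pooled network is a relaxation, whose sharpness has to be checked afterwards and, when the check fails, pursued by adding arcs.

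The restriction to one pair of bounds per count also has a price. A box around noisy counts must allow every count to have the largest plausible error at once. For $n$ users and $m$ items, the resulting guarantee is that privacy moves each endpoint by at most $4m\ln(m/\alpha)/(\epsilon n)$~\cite[Prop.~4]{xu2026}. This bound assumes that histories exclude no relevant item, it exceeds the range of the metric on both cohorts of that study, and it comes with no lower bound.

We make three contributions.
\begin{itemize}
\item We extend the sharp interval from boxes to boxes with nested error budgets, and represent it exactly by a network of linear size (Theorem~\ref{thm:sharp}). No check or refinement is needed, and the endpoints can be computed in almost-linear time. The compression step uses a circuit of Kulikov et al.~\cite{kulikov2019}.
\item We show that the sensitivity of an endpoint to the counts is governed by the history and slate of a single user (Theorem~\ref{thm:stable}). This gives a private guarantee that allows history exclusions and has no logarithm in its leading term (Theorem~\ref{thm:upper}).
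\item We prove matching lower bounds against all $\epsilon$-differentially private mechanisms. They determine the leading constant for short histories (Theorem~\ref{thm:constant}) and the rate for all history lengths (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Setting and a Three-User Example}
\label{sec:setting}

\subsection{A three-user example}

Three unlinked users bought items among $a$, $b$, and $c$. Their histories leave user 1 with $a$ or $b$, user 2 with $b$ or $c$, and user 3 with $c$ or $a$. Ranker $A$ shows them $b$, $c$, and $a$, respectively, and ranker $B$ shows an item that nobody bought. If the counts of $(a,b,c)$ are $(2,1,0)$, then users 1 and 3 bought $a$ and user 2 bought $b$. Ranker $A$ wins by exactly one hit. A pooled relaxation, which lets any user take any item at value zero, gives only $[0,2]$.

Now move one unit, so that the counts are $(1,1,1)$. All three users may have bought what $A$ showed them, and the upper endpoint rises from 1 to 3. On a ring of $\lambda$ users the same move raises it from 1 to $\lambda$. Histories thus carry information, but they can also amplify an error in the counts.

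\subsection{Formal setting}

We use the model of~\cite{xu2026}. There are $n$ users and a catalog $\cI$ of $m$ items. User $i$ has a history $H_i$, candidates $C_i=\cI\setminus H_i$, and one outcome $s_i\in C_i$. The rankers show slates $A_i$ and $B_i$, each consisting of $k$ distinct candidates. Rank $p$ has weight $1/\log_2(p+1)$ under NDCG@$k$ and weight 1 under Recall@$k$, and an item off the slate has weight 0. Our results hold for either metric. Let $q_i(j)\in[-1,1]$ be the weight of $j$ in $A_i$ minus its weight in $B_i$, and call $j$ \emph{active} for $i$ if $q_i(j)\ne0$. The target is
\[
D=\frac1n\sum_{i=1}^n q_i(s_i).
\]
We write $x^+=\max(x,0)$, $x^-=(-x)^+$, and $z(S)=\sum_{j\in S}z_j$.

\textbf{Linkage.} Outcomes are visible on a set $V$ of linked users and hidden on its complement $W$. Public segments partition $W$ into $W_1,\ldots,W_G$. Each of the $M=Gm$ \emph{bins} $e=(g,j)$ has a count $c_e=|\{i\in W_g:s_i=j\}|$.

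\textbf{Count regions.} A family of sets is \emph{laminar} if any two members are nested or disjoint. A \emph{budgeted region} $\cR$ consists of the count vectors with
\begin{equation}
\begin{aligned}
&\underline c_e\le c_e\le\overline c_e &&\text{for every bin }e,\\
&\textstyle\sum_{e\in S}(a_e-c_e)^+\le r_S &&\text{for every }S\in\cL.
\end{aligned}
\label{eq:region}
\end{equation}
Here $\cL$ is a laminar family of sets of bins, given as a forest, and all parameters are nonnegative integers. The budget $r_S$ limits the total shortfall from the center $a$ within $S$. The boxes of~\cite{xu2026} are the case $\cL=\emptyset$. A \emph{completion} of $\cR$ gives each unlinked user a candidate so that the counts lie in $\cR$. We denote the least and greatest value of $D$ over completions by $L(\cR)$ and $U(\cR)$, and by $L(c)$ and $U(c)$ when $\cR=\{c\}$.

\textbf{Cost of privacy.} A mechanism is $\epsilon$-differentially private if changing one outcome changes the probability of any event by a factor of at most $e^\epsilon$~\cite{dwork2006}. Histories are public. A \emph{query} consists of a set $W$ and a pair of rankers. A \emph{certificate} is a private mechanism together with a rule that computes an interval $[\hat L,\hat U]$ from the release, the query, and the linked outcomes. Any randomness of the rule is counted as part of the release. The certificate has \emph{cost} $\gamma$ if, for every outcome vector, with probability at least $1-\alpha$,
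\begin{equation}
0\le \hat U-U(c)\le\gamma,\qquad 0\le L(c)-\hat L\le\gamma
\label{eq:cost}
\end{equation}
hold for all queries at once, where $c$ is the true count vector of $W$. In particular, all the intervals then contain their $D$. Propositions 3 and 4 of~\cite{xu2026} give a guarantee of this form for empty histories, since they rest on an event that involves only the noise.

\section{Sharp Bounds from Budgeted Counts}
\label{sec:method}

We first build the network, then bound the effect of a change in the counts, and finally combine the two for a private release.

\subsection{An exact network of linear size}

A pool loses sharpness because it lets a user reach history items and active items at value zero. We replace it with a graph that blocks exactly those routes.

\begin{lemma}[Kulikov et al.~\cite{kulikov2019}]
\label{lem:router}
Let $E_1,\ldots,E_p\subseteq\cI$ and $N_0=p+m+\sum_i|E_i|$. In $O(N_0\log^4N_0)$ time one can construct an acyclic graph with $O(N_0)$ arcs, $p$ entry nodes, and $m$ exit nodes in which entry $i$ reaches exit $j$ if and only if $j\notin E_i$.
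\end{lemma}
\begin{proof}
Theorem 1 of~\cite{kulikov2019} states that the product of a $d\times d$ zero--one matrix having $z=\Omega(d)$ zeros with a vector over a commutative semigroup is computed by a circuit with $O(z)$ wires, which can be built deterministically in $O(z+d\log^4d)$ time. Take the $p\times m$ matrix whose row $i$ has its zeros on $E_i$. Pad it to dimension $2N_0$ with all-one columns and with rows that have one zero each. Over the semigroup $(\{0,1\},\vee)$, an output depends on precisely the inputs that have a path to it. Delete the padded inputs and outputs and reverse the wires.
\end{proof}

\begin{theorem}[Sharp interval in linear size]
\label{thm:sharp}
Let $\cR$ be a budgeted region and $N=|W|k+\sum_{i\in W}|H_i|+M$. In $O(N\log^4N)$ time one can construct a flow network with $O(N)$ arcs that is feasible if and only if $\cR$ has a completion. In that case its minimum and maximum values equal
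\[
nL(\cR)-\sum_{i\in V}q_i(s_i)\quad\text{and}\quad nU(\cR)-\sum_{i\in V}q_i(s_i),
\]
and both are attained by integral flows that decompose into completions.
\end{theorem}
\begin{proof}
Each unlinked user supplies one unit, and a sink demands $|W|$ units. A user $i\in W_g$ has an arc of value $q_i(j)$ to bin $(g,j)$ for each active $j$. All other arcs have value zero. For each segment $g$, apply Lemma~\ref{lem:router} with $E_i$ equal to the union of $H_i$ and the active items of $i$. Join each user to its entry and exit $j$ to bin $(g,j)$. User $i$ now reaches $(g,j)$ exactly when $j\in C_i$, and every such path has value $q_i(j)$.

The flow entering bin $e$ crosses an arc with bounds $[\underline c_e,\overline c_e]$. It may then go directly to the sink. If $e$ belongs to a set of $\cL$, it may instead take a \emph{credit arc} of capacity $a_e$ to a node representing the smallest such set. The node of $S\in\cL$ has one outgoing arc, with lower bound $(a(S)-r_S)^+$, which leads to the parent of $S$, or to the sink if $S$ is maximal. Since $|\cL|\le2M$, there are $O(N)$ arcs.

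Given a completion with counts $c$, route each user to its bin and put $\min(a_e,c_e)$ units on each credit arc. The arc leaving $S$ carries
\[
\sum_{e\in S}\min(a_e,c_e)=a(S)-\sum_{e\in S}(a_e-c_e)^+,
\]
so the flow is feasible and has the value of the completion. Conversely, an integral flow in this acyclic network splits into one path per user. The paths assign candidates to users with the same total value and with counts $c$ in the box. A credit arc carries at most $\min(a_e,c_e)$, so the lower bounds and the same identity imply the budgets in~\eqref{eq:region}. Finally, a feasible network with integer bounds and supplies has an integral optimum for every linear objective~\cite{schrijver2003}.
\end{proof}

Minimum-cost flow with $O(N)$ arcs and polynomially bounded integer data takes $N^{1+o(1)}$ time, with high probability~\cite{chen2022}. Arc bounds above $|W|$ are either redundant or infeasible. Hence both Recall optima are computed exactly in $N^{1+o(1)}$ time. For NDCG, rounding each $q_i(j)$ to a multiple of $N^{-C}$ gives the endpoints within $N^{-C}$ in the same time, for any fixed $C$. The recent algorithm of Wice~\cite[Thm.~2.1]{wice2026} lowers this to expected time $N\log^{O(1)}N$.

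\subsection{Stability under history exclusions}

The ring example shows that one misplaced unit can cost as much as the length of a history. Charging that price to every item would multiply the whole noise by the history length. The next result confines it to the items in one history. It also allows us to set aside users with unusually long histories.

\begin{theorem}[One history suffices]
\label{thm:stable}
Let $G=1$, let $c$ have a completion, and let $\emptyset\ne J\subseteq W$. There is a user $i^*\in J$ such that, for every $c'$ that has a completion, the vector $z=(c-c')^+$ satisfies
\begin{align*}
n\bigl(U(c')-U(c)\bigr)\le{}& z(\cI)+z(B_{i^*})+2|W\setminus J|\\
&+(2|H_{i^*}|+1)\,z(H_{i^*}).
\end{align*}
\end{theorem}
\begin{proof}
Let $(x_i)_{i\in W}$ be a completion attaining $U(c)$. By integrality and linear programming duality for the transportation problem, there are prices $(u,y)$ with
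\begin{equation}
u_i+y_j\ge q_i(j)\ \ (j\in C_i),\qquad u_i+y_{x_i}=q_i(x_i).
\label{eq:dual}
\end{equation}
Shifting $u$ and $y$ in opposite directions makes $u\ge0$. Then $y_{x_i}\le1$ for all $i$, and capping the remaining $y_j$ at 1 preserves~\eqref{eq:dual}. Among the solutions with $u\ge0$ and $y\le1$, choose one that minimizes $\sum_iu_i-\sum_jy_j$. This linear function is bounded below on a nonempty polyhedron, so the minimum is attained.

We claim that the low prices have no large gap: if $\beta\le-1$ and $S=\{j:y_j<\beta\}$ is nonempty, then some $j\in S$ has $y_j\ge\beta-2$. Suppose not, and let $T$ be the set of users with a candidate in $S$. Each $i\in T$ has $u_i>1-\beta\ge2$. Thus $u_i+y_j>1$ for all $j\notin S$, which forces $x_i\in S$. Lowering $u$ on $T$ and raising $y$ on $S$ by the same small amount therefore preserves all constraints. This contradicts minimality.

Let $i^*$ minimize $u_i$ over $J$, and put $u'=u-u_{i^*}$ and $y'=y+u_{i^*}$. By~\eqref{eq:dual}, $y'_j\ge q_{i^*}(j)$ on $C_{i^*}$. So $y'_j\ge0$ outside $H_{i^*}\cup B_{i^*}$, and $y'_j\ge-1$ on $B_{i^*}$. At most $|H_{i^*}|$ prices $y_j$ lie below $-1-u_{i^*}$. Applying the claim at this threshold, and then at each of those prices in decreasing order, gives $y'_j\ge-1-2|H_{i^*}|$ for all $j$.

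Set $\tilde u=\max(u',0)$ and $\tilde y=\min(y',1)$. The inequalities in~\eqref{eq:dual} still hold, because a capped price equals 1. For $i\in J$ we have $u'_i\ge0$, hence $\tilde u_i+\tilde y_{x_i}\le q_i(x_i)$. For any other user, either the same bound holds or $\tilde u_i=0$, and in both cases $\tilde u_i+\tilde y_{x_i}\le q_i(x_i)+2$. Every completion $x'$ of $c'$ therefore satisfies
\begin{align*}
\sum_iq_i(x'_i)&\le\sum_i\tilde u_i+\langle\tilde y,c'\rangle\\
&\le\sum_iq_i(x_i)+2|W\setminus J|+\langle\tilde y,c'-c\rangle.
\end{align*}
As $c$ and $c'$ have equal totals, the last term is $\langle1-\tilde y,c-c'\rangle\le\langle1-\tilde y,z\rangle$. The coefficient $1-\tilde y_j$ is at most $2|H_{i^*}|+2$ on $H_{i^*}$, at most 2 on $B_{i^*}$, and at most 1 elsewhere.
\end{proof}

Exchanging the rankers gives the corresponding bound for $L(c)-L(c')$.

\subsection{Differentially private counts}

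From here on $G=1$ unless stated otherwise. The merchant adds independent integer noise $\xi_j$ to each whole-cohort count. We allow two noise laws, both of which give $\epsilon$-differential privacy. The first is two-sided geometric noise~\cite{ghosh2012}, with $\Pr(\xi_j=l)\propto e^{-\epsilon|l|/2}$. The second is the $\mathrm{Laplace}(2/\epsilon)$ noise of~\cite{xu2026}, which the evaluator rounds to the nearest integer. For $l\ge1$ their tails $\Pr(\xi_j\ge l)$ are $e^{-\epsilon l/2}/(1+e^{-\epsilon/2})$ and $\frac12e^{-\epsilon(l-1/2)/2}$, so $\mu=\E\xi_j^+$ equals
\[
\frac1{2\sinh(\epsilon/2)}\quad\text{and}\quad\frac1{4\sinh(\epsilon/4)},
\]
respectively. In both cases $\mu\le1/\epsilon$.

Let $\tau(d,\delta)$ be the least integer that $\xi_1^++\cdots+\xi_d^+$ exceeds with probability at most $\delta$. Rounding at most doubles a positive number, and the geometric tail is the smaller of the two, so $\E(\xi_j^+)^l\le\frac12\,l!\,(4/\epsilon)^l$. Bernstein's inequality~\cite[Thm.~2.10]{boucheron2013} then gives
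\begin{equation}
\tau(d,\delta)\le d\mu+\frac4\epsilon\Bigl(\sqrt{2d\ln(1/\delta)}+\ln(1/\delta)\Bigr).
\label{eq:tau}
\end{equation}

Choose any integer $h\ge0$, let $n_h$ be the number of users with $|H_i|>h$, and put
\[
t=\tau\Bigl(1,\frac\alpha{6m}\Bigr),\quad r=\tau\Bigl(m,\frac\alpha6\Bigr),\quad \rho=\tau\Bigl(h,\frac\alpha{6n}\Bigr).
\]
The evaluator subtracts the linked counts from the release and clips at zero, which gives $a_j=(c_j+\xi_j)^+$. The region $\cR_0$ has center $a$, bounds $[(a_j-t)^+,a_j+t]$, and budget $r$ on $\cI$. For $i\in J=\{i\in W:|H_i|\le h\}$, the region $\cR_i$ adds budget $\rho$ on $H_i$. The \emph{basic} interval is the sharp interval of $\cR_0$ and needs one network. The \emph{refined} interval intersects it with the sharp intervals of all $\cR_i$. If a region has no completion or the intersection is empty, the evaluator reports $[-1,1]$.

\begin{theorem}[Private certificate with histories]
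\label{thm:upper}
For arbitrary histories, these intervals are certificates of cost
\begin{equation}
\gamma=\frac2n\Bigl(r+\min\{r,kt\}+(2h+1)\psi+n_h\Bigr),
\label{eq:upper}
\end{equation}
where $\psi=ht$ for the basic interval and $\psi=\min\{ht,\rho\}$ for the refined interval.
\end{theorem}
\begin{proof}
By symmetry of the noise and a union bound, with probability at least $1-\alpha$ the following hold for both signs: $\xi_j^\pm\le t$ for all $j$, $\xi^\pm(\cI)\le r$, and $\xi^\pm(H_i)\le\rho$ for every cohort user with $|H_i|\le h$. This event does not depend on the query. Since $c_j\ge0$, we have $(a_j-c_j)^+=\xi_j^+$ and $(c_j-a_j)^+\le\xi_j^-$. On the event, $c$ thus lies in every region, and $\hat U\ge U(c)$.

If $J$ is empty, then $n(\hat U-U(c))\le2|W|\le2n_h$. Otherwise take $i^*$ from Theorem~\ref{thm:stable}. For $c'\in\cR_0$,
\[
z_j=(c_j-c'_j)^+\le\xi_j^-+(a_j-c'_j)^+.
\]
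Hence $z_j\le2t$ and $z(\cI)\le2r$, which give $z(B_{i^*})\le2\min\{r,kt\}$ and $z(H_{i^*})\le2ht$. This proves the basic bound. The user $i^*$ does not depend on $c'$, and the refined endpoint is at most $U(\cR_{i^*})$. For $c'\in\cR_{i^*}$ we also have $z(H_{i^*})\le2\rho$, which proves the refined bound. Exchanging the rankers handles $\hat L$.
\end{proof}

With $G$ segments, replace $m$ by $M$ in $t$ and $r$ and put the budget on the set of all bins. Summing Theorem~\ref{thm:stable} over segments gives basic cost at most $2(r+Gt(k+2h^2+h)+n_h)/n$.

The gain is visible at realistic sizes. Take $\epsilon=1$, $\alpha=0.05$, $k=10$, Laplace noise, and no exclusions, as in the calculation of~\cite{xu2026}. For $(n,m)=(20{,}623,\ 7{,}977)$ and $(103{,}507,\ 10{,}000)$, their bound is 18.5 and 4.7. Equations~\eqref{eq:tau} and~\eqref{eq:upper} give at most 0.91 and 0.23 from the same release.

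\section{The Optimal Cost of Privacy}
\label{sec:lower}

Let $\gamma^*$ be the infimum of the costs of all certificates, for the worst choice of histories of length at most $h$. The competing mechanisms may use the histories and the individual outcomes, and they need not release a histogram.

Our lower bounds reserve one item that every user admits and nobody buys. To \emph{reward} user $i$ at item $j$, put $j$ first in $A_i$, put the reserved item first in $B_i$, and let the slates agree elsewhere. Under either metric, the user then contributes 1 to a completion that assigns it $j$, and 0 to any other completion. Users without a reward get identical slates.

This device already shows that the logarithm in~\cite{xu2026} is a property of the box. Let histories be empty, let all users be unlinked, and let $m$ be odd. Write $t_0=(2/\epsilon)\ln(m/\alpha)$ for the radius of the box and $Z_j$ for the Laplace noise. Give each unreserved item at least $t_0$ buyers, pair these items, and reward all buyers of a pair $(j,j')$ at $j$. When the box covers the counts, it allows at least $t_0-|Z_j|-|Z_{j'}|-1$ units to move from $j'$ to $j$, and each gains 1. For large $m$ the upper endpoint thus exceeds $U(c)$ by at least $(1-o(1))\,m\ln(m/\alpha)/(\epsilon n)$, with probability $1-\alpha-o(1)$.

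\subsection{The leading constant}

\begin{theorem}[Exact first-order cost]
\label{thm:constant}
Fix $\epsilon>0$ and $\alpha\in(0,1)$. If $m\to\infty$, $n/m\to\infty$, and $(k+h^2)\ln m=o(m)$, then
\[
\gamma^*=(1+o(1))\,\frac{m}{n\sinh(\epsilon/2)},
\]
and the basic interval with geometric noise attains this cost. If $\ln n\le\sqrt m$, the last hypothesis can be weakened to $k\ln m+h^2=o(m)$ by using the refined interval.
\end{theorem}

With Laplace noise the leading term of~\eqref{eq:upper} is larger by the factor $\cosh(\epsilon/4)$, which is about 1.03 at $\epsilon=1$.

The lower bound rests on a fact about one count: a concentrated integer variable can be perturbed so that it gains more entropy than privacy would permit. Write $\Ent$ for Shannon entropy in nats, and $\dev(\nu)$ for the mean absolute deviation of a law $\nu$ on $\mathbb Z$ from a median.

\begin{lemma}[Entropy gain]
\label{lem:entropy}
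For $0<\eta<1/\sinh(\epsilon/2)$ there is $\kappa>0$ such that every integer variable $X\sim\nu$ with $\dev(\nu)\le\eta$ can be coupled with an integer variable $Y$ satisfying $|Y-X|\le1$, $\E(Y-X)=0$, and
\[
\Ent(Y)\ge\Ent(X)+\epsilon\,\E(Y-X)^++\kappa.
\]
\end{lemma}
\begin{proof}
Translate so that 0 is a median. We first show that some integers $x,x'$ satisfy
\begin{equation}
\nu(x+1)\,\nu(x'-1)<e^{-\epsilon}\,\nu(x)\,\nu(x').
\label{eq:steep}
\end{equation}
Suppose not. Taking $x=x'$ shows that $\nu$ has full support. The numbers $p=\inf_x\nu(x+1)/\nu(x)$ and $p'=\inf_x\nu(x-1)/\nu(x)$ satisfy $pp'\ge e^{-\epsilon}$, and both are below 1 because $\nu$ is summable. Put
\[
\phi=\frac{1-p}{p}\,\E X^+,\qquad \phi'=\frac{1-p'}{p'}\,\E X^-.
\]
Since $\Pr(X\ge l+1)\ge p\Pr(X\ge l)$ for all $l$, we have $p\phi\ge\Pr(X\ge1)\ge p\Pr(X\ge0)$. The same holds for $\phi'$ and the left tail. Consequently
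\[
\phi,\phi'\ge\tfrac12,\qquad \phi+p'\phi'\ge1,\qquad p\phi+\phi'\ge1.
\]
The last two inequalities are equalities at $\phi_0=(1-p')/(1-pp')$ and $\phi_0'=(1-p)/(1-pp')$. If $\phi<\phi_0$, then
\[
p'\phi\phi'\ge\phi(1-\phi)\ge\phi_0(1-\phi_0)=p'\phi_0\phi_0',
\]
because $v(1-v)$ decreases for $v\ge\frac12$. The case $\phi'<\phi_0'$ is symmetric, so $\phi\phi'\ge\phi_0\phi_0'$ in all cases. It follows that
\[
\E|X|\ge2\sqrt{\E X^+\,\E X^-}\ge\frac{2\sqrt{pp'}}{1-pp'}\ge\frac1{\sinh(\epsilon/2)},
\]
contrary to $\dev(\nu)\le\eta$. This proves~\eqref{eq:steep}.

Obtain $Y$ by moving mass $\delta$ from $x$ to $x+1$ and mass $\delta$ from $x'$ to $x'-1$, where $0<2\delta<\min\{\nu(x),\nu(x')\}$. Then $\E(Y-X)=0$ and $\E(Y-X)^+=\delta$. By~\eqref{eq:steep}, the right derivative of the entropy at $\delta=0$ exceeds $\epsilon$ (it may be $+\infty$). So some $\delta$ gives a gain strictly above $\epsilon\delta$.

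The gain is a continuous function of at most four probabilities. The same $x,x',\delta$ therefore give a fixed positive margin on a total-variation neighborhood of $\nu$. The laws on $\mathbb Z$ with median 0 and $\E|X|\le\eta$ form a closed and tight set, which is compact in total variation. A finite subcover yields a common margin $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
By~\eqref{eq:tau}, $r\le(1+o(1))m\mu$, $t=O(\ln m)$, and $\rho=O(h+\ln n)$. Under either set of hypotheses, \eqref{eq:upper} is at most $(1+o(1))2m\mu/n$, which is the upper bound.

For the lower bound, let histories be empty and all users unlinked, and take any certificate of cost $\gamma$. Put $d=m-1$. Let $\Delta$ be the set of nonnegative integer vectors of total $n$ on the $d$ unreserved items, with distance $\dist(\theta,\theta')=\sum_j(\theta_j-\theta'_j)^+=\frac12\|\theta-\theta'\|_1$.

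\emph{Step 1: a private set of small diameter.} For each $\theta'\in\Delta$, fix a query that rewards $\theta'_j$ users at each item $j$, and let $\hat U_{\theta'}$ be its reported upper endpoint. Under true counts $\theta$, the exact endpoint is $\frac1n\sum_j\min(\theta_j,\theta'_j)=1-\dist(\theta,\theta')/n$. Let $\cT$ be the set of $\theta\in\Delta$ such that
\[
\hat U_\theta\ge1,\qquad \hat U_{\theta'}\le1-\dist(\theta,\theta')/n+\gamma\ \ \text{for all }\theta'.
\]
This set is a function of the release and has diameter at most $n\gamma$. It contains the true counts with probability at least $1-\alpha$.

Let $P_\theta$ be the law of $\cT$ when the outcomes are a uniformly random arrangement of the counts $\theta$. Arrangements of $\theta$ and $\theta'$ can be coupled to differ in $\dist(\theta,\theta')$ users, by applying one random permutation to a fixed pair. Hence
\begin{equation}
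P_{\theta'}(T)\ge e^{-\epsilon\dist(\theta,\theta')}P_\theta(T)\quad\text{for all }T\subseteq\Delta.
\label{eq:group}
\end{equation}
Draw $X$ uniformly from $\Delta$, draw $\cT\sim P_X$, and condition on $X\in\cT$, an event of probability $\pi\ge1-\alpha$. In the rest of the proof $(X,\cT)$ has this conditional law, whose mass at $(x,T)$ is $P_x(T)/(\pi|\Delta|)$ for $x\in T$.

\emph{Step 2: many counts are concentrated.} Let $\nu_j$ be the law of $X_j$ given $\cT$ and $X_{<j}$. Given $\cT$, generate two copies $X,X'$ one coordinate at a time. If $Q_j,Q'_j$ are their current conditional quantile functions, draw a fresh uniform $\omega_j\in(0,1)$ and set $X_j=Q_j(\omega_j)$ and $X'_j=Q'_j(1-\omega_j)$. Since $\int_0^1\operatorname{sgn}(\omega-\frac12)Q_j(\omega)\,d\omega=\dev(\nu_j)$,
\begin{align*}
\E|X_j-X'_j|&\ge\E\bigl[\operatorname{sgn}(\omega_j-\tfrac12)(X_j-X'_j)\bigr]\\
&=2\,\E\dev(\nu_j).
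\end{align*}
Both copies lie in $\cT$, so $\sum_j\E\dev(\nu_j)\le n\gamma$. Fix $0<\eta<1/\sinh(\epsilon/2)$, and let $K$ be the expected number of indices with $\dev(\nu_j)\le\eta$. Then
\begin{equation}
n\gamma\ge\eta\,(d-K).
\label{eq:K}
\end{equation}

\emph{Step 3: perturbing them gains entropy.} When $\dev(\nu_j)\le\eta$, obtain $Y_j$ from $X_j$ by applying Lemma~\ref{lem:entropy} to $\nu_j$ with fresh randomness. Otherwise put $Y_j=X_j$. Given $\cT$ and $X_{<j}$, the pair $(X_j,Y_j)$ is independent of $Y_{<j}$. With $R=\E\sum_j(Y_j-X_j)^+$, the chain rule gives
\begin{equation}
\begin{aligned}
\Ent(Y\mid\cT)&\ge\textstyle\sum_j\Ent(Y_j\mid\cT,X_{<j})\\
&\ge\Ent(X\mid\cT)+\epsilon R+\kappa K.
\end{aligned}
\label{eq:gain}
\end{equation}
The variables $Y_j-X_j$ are martingale differences bounded by 1, so $\E|\sum_jY_j-n|\le\sqrt d$.

\emph{Step 4: privacy limits the gain.} The vector $Y$ lies in the set $\Delta'$ of integer vectors with entries at least $-1$ and total within $d$ of $n$. Counting by total,
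\[
\frac{|\Delta'|}{|\Delta|}\le(2d+1)\frac{\binom{n+3d-1}{d-1}}{\binom{n+d-1}{d-1}}\le(2d+1)\,e^{2d^2/n}.
\]
For $v\in\Delta'$, fix a point $[v]\in\Delta$ obtained from $v^+$ by only removing or only adding units until the total is $n$. Then $\dist([Y],X)\le\sum_j(Y_j-X_j)^++|\sum_jY_j-n|$. The function $(v,T)\mapsto P_{[v]}(T)/|\Delta'|$ is a probability mass function. Gibbs' inequality and the formula for the law of $(X,\cT)$ give
\begin{align*}
\Ent(Y,\cT)&\le\ln|\Delta'|-\E\ln P_{[Y]}(\cT),\\
\Ent(X,\cT)&=\ln(\pi|\Delta|)-\E\ln P_X(\cT).
\end{align*}
Subtracting and using~\eqref{eq:group},
\[
\Ent(Y\mid\cT)-\Ent(X\mid\cT)\le\ln\frac{|\Delta'|}{\pi|\Delta|}+\epsilon R+\epsilon\sqrt d.
\]
Comparison with~\eqref{eq:gain} yields
\[
\kappa K\le\ln\frac{2d+1}{1-\alpha}+\frac{2d^2}n+\epsilon\sqrt d=o(d).
\]
By~\eqref{eq:K}, $n\gamma\ge(1-o(1))\eta m$, uniformly over certificates. Let $\eta$ increase to $1/\sinh(\epsilon/2)$.
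\end{proof}

\subsection{Long histories}

The term of order $h^2/\epsilon$ in~\eqref{eq:upper} is also necessary. We combine a packing argument in the style of Hardt and Talwar~\cite{hardt2010} with a version of the ring in which the errors of $\Theta(h)$ items all travel along one chain of length $\Theta(h)$.

\begin{theorem}[Rate for all history lengths]
\label{thm:rate}
Fix $\alpha\in(0,\frac12]$. For $0<\epsilon\le1$, $m\ge257$, $0\le h<m-2k$, and $\ln n\le\sqrt m$,
\[
\gamma^*=\Theta\Bigl(\min\Bigl\{1,\frac{m+h^2}{\epsilon n}\Bigr\}\Bigr),
\]
with constants that depend only on $\alpha$. The refined interval attains this rate with either noise law. The lower bound holds for every $n$.
\end{theorem}
\begin{proof}
By~\eqref{eq:tau} and~\eqref{eq:upper}, the refined cost is
\[
O\Bigl(\frac{m+h^2+(h+1)\ln(6n/\alpha)}{\epsilon n}\Bigr),
\]
and it never exceeds 2. Since $(h+1)\sqrt m=O(m+h^2)$, the upper bound follows.

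\emph{A packing.} Let $b\ge1$ and $1\le\sigma\le1/\epsilon$ be integers, and put $F=b\sigma$. A Hamming ball of radius $b/2$ in $\{1,\ldots,256\}^b$ has at most $2^b256^{b/2}=32^b$ words. Greedy selection thus gives $8^b$ words at pairwise distance more than $b/2$. Take $b$ blocks, each with 256 \emph{signal items} and $\sigma$ \emph{signal users}. A word names one item in each block, and the users of that block buy it. We identify a word with the resulting signal counts $\theta$. Distinct words have $\dist(\theta,\theta')\ge F/2$. The outcomes of all other users will not depend on the word.

Suppose that for some $\lambda\ge1$ and each word $\theta'$ there is a query, with all signal users unlinked, whose exact endpoint under the true word $\theta$ satisfies
\begin{equation}
nU=\lambda\sum_j\min(\theta_j,\theta'_j)=\lambda\bigl(F-\dist(\theta,\theta')\bigr).
\label{eq:amplify}
\end{equation}
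If $\gamma<\lambda F/(2n)$, no release can satisfy~\eqref{eq:cost} for two different words, since the linked outcomes are the same for both. Any two of the outcome vectors differ in at most $F$ users. Under one fixed word, each of the $8^b$ disjoint success events then has probability at least $(1-\alpha)e^{-\epsilon F}\ge e^{-b}/2$. This is impossible because $(8/e)^b>2$. Hence $\gamma\ge\lambda F/(2n)$.

Given integer limits $b_0,F_0\ge1$ on $b$ and $F$, choose $b=\min\{b_0,F_0\}$ and $\sigma=\min\{\lfloor1/\epsilon\rfloor,\lfloor F_0/b\rfloor\}$. Then $F\ge\frac12\min\{b_0/\epsilon,F_0\}$, and so
\begin{equation}
\gamma\ge\frac{\lambda}{4n}\min\Bigl\{\frac{b_0}\epsilon,\,F_0\Bigr\}.
\label{eq:packing}
\end{equation}
In both constructions below, users not described have empty histories, fixed outcomes, and no reward, and they stay linked.

\emph{The catalog term.} Give the signal users empty histories, and let query $\theta'$ reward each at the item it buys under $\theta'$. Then~\eqref{eq:amplify} holds with $\lambda=1$. Taking $b_0=\lfloor(m-1)/256\rfloor$ and $F_0=n$ gives $\gamma=\Omega(\min\{1,m/(\epsilon n)\})$. This completes the proof if $h<512$ or $n<2h$.

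\emph{The history term.} Otherwise put $\lambda=\lfloor h/2\rfloor$, $b_0=\lfloor h/512\rfloor$, and $F_0=\lfloor n/(\lambda+257)\rfloor\ge1$. Add chain items $o_0,\ldots,o_\lambda$, and call the signal and chain items \emph{live}. There are at most $h+1$ live items. The history of each of the following users consists of the live items it does not admit, so it has length less than $h$.
\begin{itemize}
\item Each signal user admits all signal items and $o_0$.
\item For $l=1,\ldots,\lambda$, a layer of $F$ users admits $o_{l-1}$ and $o_l$. They buy $o_{l-1}$ and are rewarded at $o_l$.
\item For each signal item $j$, there are $\sigma$ \emph{return users} who admit $o_\lambda$ and $j$. They buy $o_\lambda$.
\end{itemize}
Only the layers are rewarded, and the construction uses $(\lambda+257)F\le n$ users. Query $\theta'$ leaves unlinked the signal users, the layers, and $\theta'_j$ of the return users of each $j$.

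Consider a completion in which $f$ signal users take $o_0$. The count of $o_0$ forces exactly $f$ users of the first layer to take $o_1$. By induction, exactly $f$ users of every layer take their rewarded item, so the value is $\lambda f$. The count of $o_\lambda$ forces $f$ return users onto signal items. Item $j$ can receive at most $\min(\theta_j,\theta'_j)$ of them. Conversely, all these limits are met by moving that many buyers of each $j$ to $o_0$, advancing every layer, and refilling $j$ with return users. Thus~\eqref{eq:amplify} holds. Since $\lambda b_0=\Omega(h^2)$ and $\lambda F_0=\Omega(n)$, \eqref{eq:packing} gives $\gamma=\Omega(\min\{1,h^2/(\epsilon n)\})$.
\end{proof}

\section{Related Work}

\textbf{Ranker comparison and partial identification.} The model, the transportation formulation, and the use of one confidence region for all comparisons are due to Xu, Wang, and Zhou~\cite{xu2026}. They build on worst-case bounds for missing outcomes~\cite{manski2003} and on maximized effectiveness difference~\cite{tan2015}. Theorem~\ref{thm:sharp} gives their sharp interval when $\cL=\emptyset$. We know of no later improvement of their bounds.

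\textbf{Compressed networks.} Feder and Motwani~\cite{feder1995} used auxiliary nodes to compress dense graphs for matching. Kulikov et al.~\cite{kulikov2019} obtained linear-size representations for complements of sparse matrices and pointed out their use in graph algorithms. The size bound in Theorem~\ref{thm:sharp} is an application of their result, and encoding laminar constraints by a tree of arcs is standard~\cite{schrijver2003}. Extremal dual prices, which we use in Theorem~\ref{thm:stable}, are familiar from assignment games~\cite{shapley1971}.

\textbf{Private optimization.} Hsu et al.~\cite{hsu2014} study linear programs with private data. Mu\~noz Medina et al.~\cite{munoz2021} perturb a private right-hand side while preserving feasibility. They bound the loss through a condition number of the constraint matrix and prove a lower bound, for diagonal systems, that matches up to a logarithmic factor. Our analysis treats the items separately, which is what makes the dependence on $m$ and $h^2$ additive.

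\textbf{Private histograms.} Error of order $m/(\epsilon n)$ is known to be necessary for a normalized histogram~\cite{hall2011}, and Padakandla et al.~\cite{padakandla2018} characterize the optimal expected $\ell_1$ distortion for a fixed alphabet and large $n$. The order of our catalog term agrees with these results. Its constant depends on the diameter of a confidence set, and deriving a diameter bound directly from an estimation bound loses a factor of two. Step 2 above avoids this loss with an antithetic form of the Knothe--Rosenblatt coupling~\cite{knothe1957}.

\section{Discussion}

\textbf{Using an existing release.} The merchant need not change its mechanism. The evaluator can round a Laplace release and add one budget to the box. Because $\alpha$ is shared among several events, the new box is slightly wider than that of~\cite{xu2026}, so the new interval need not be shorter on every instance. The parameter $h$ can be a quantile of the history lengths, since each longer history adds only $2/n$ to~\eqref{eq:upper}.

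\textbf{Scope.} Our results are worst-case guarantees for pure differential privacy and one outcome per user, and we report no experiments. The lower bounds concern one segment and releases that serve all comparisons. Theorem~\ref{thm:constant} and the catalog term of Theorem~\ref{thm:rate} use a single linkage pattern. The $h^2$ lower bound also uses the requirement that the release serve every linkage pattern. Whether a mechanism designed for one known set $W$ can avoid this term remains open. The refined interval solves up to $|W|+1$ networks, while the basic interval solves one and pays a factor $O(\ln m)$ on the history term only.

\section{Conclusion}

The sharp interval for a ranker comparison can be read from a network of linear size, even when the counts are subject to nested error budgets. Such budgets, combined with a stability bound that involves one user's history, give private intervals with the smallest possible leading cost. The same analysis locates the point at which histories become expensive, at lengths of order $\sqrt m$.

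\end{document}
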